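# Sharp Efficiency Bounds for Blind Estimation of the Linear Discriminant Using Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the linear discriminant of a two-group normal mixture with a common covariance matrix can be estimated, without labels, from the sample moments of order at most $d$. The dimension is fixed, and regular estimators are compared through their large-sample efficiency relative to linear discriminant analysis (LDA). We find the exact efficiency bound $e_d$ and attain it for every $d\ge4$. Let $\beta$ be the product of the mixing proportions and $\tau$ the squared Mahalanobis distance. Projection pursuit with the best convex combination of squared skewness and squared excess kurtosis falls short of $e_4$ exactly when $1/(6+\tau)<\beta\le1/6$. We construct a single tuning-free function of skewness and kurtosis that attains $e_4$ for all $\beta$ and $\tau$. We then locate the order at which the loss $1-e_d$ comes down to $1-e_\infty$, the least loss of regular blind estimation. If the proportions are fixed, $\tau\to\infty$ and $2\pi\sqrt{d/\tau}-\log\tau-\log\log\tau\to c$, the ratio of the two losses converges to $\exp(4\pi^{-2}e^{-1-c})$. The critical order is thus asymptotic to $\tau\log^2\tau/(4\pi^2)$.

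## 1 Introduction

Two normal groups with a common covariance matrix are best separated by projecting onto their linear discriminant. With labeled data, this direction is estimated by LDA. It can also be estimated blindly, that is, without labels, because it is the direction in which the pooled data look least normal. Peña and Prieto (2001) showed this for kurtosis and Loperfido (2013) for skewness, in both cases apart from exceptional mixing proportions.

The cost of working blindly was quantified by Radojičić, Nordhausen and Virta (2021). They proved that projection pursuit based on skewness, kurtosis or a convex combination of the squared cumulants has a limiting covariance matrix proportional to that of LDA. Their comparisons revealed a peculiar role for the mixing proportions $\delta_{1},\delta_2=1/2\mp1/\sqrt{12}$. Between these points, a suitable weighting approaches the efficiency of LDA as the groups move apart. Outside them no weighting does, and at the points themselves the best weight jumps. The reason for this cut-off was left open. Later, Radojičić et al. (2026) found two further third-moment estimators with exactly the same efficiency as skewness-based projection pursuit.

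These results concern particular estimators. In this paper we ask how far they can be improved by any use of moments, and we give three answers.

1) The best efficiency $e_d$ of a regular estimator based on moments up to order $d$ is determined by how well the label can be predicted by a polynomial of degree $d-1$ in the discriminant score. The three skewness estimators above turn out to be optimal for $d=3$.

2) The cut-off at $\delta_1,\delta_2$ is caused by the convexity of the weighting and is not a limitation of fourth moments. One fixed projection index attains $e_4$ throughout the model, and $e_4\to1$ as $\tau\to\infty$ for every mixing proportion.

3) For fixed proportions and large $\tau$, each fixed order leaves a loss that is polynomial in $1/\tau$, whereas the unavoidable loss is exponentially small. The gap closes at order $\tau\log^2\tau/(4\pi^2)$, and we obtain the exact limiting profile of the transition.

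Several ingredients are known. The information in unlabeled observations, which gives $e_\infty$, was studied by O'Neill (1978), building on Efron (1975). That moments carry the information of a projected score is a basic principle of the generalized method of moments (Kagan, 1976; Hansen, 1982), and our first answer is an application of it. The estimator attaining $e_d$ is a FastICA step (Hyvärinen, 1999) with a fitted nonlinearity, in the spirit of Koldovský et al. (2006).

Two works are closest to our third answer. Balanov et al. (2026) show that finitely many moments are nearly efficient in Gaussian latent-variable models with known noise covariance when the signal is weak. We treat the opposite regime, with unknown covariance. Alghamdi and Calmon (2021) study the error of polynomial predictors in Gaussian noise. They show that it is rational in the signal-to-noise ratio and that, for a class of symmetric signals of fixed strength, it approaches the Bayes error faster than any power of the degree. For two-point signals, we obtain the exact exponent of this convergence and a limit theorem in which degree and signal strength grow together. Our proof adapts techniques from weighted potential theory (Saff and Totik, 1997) and from Hilbert spaces of entire functions (de Branges, 1968).

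Section 2 gives the bound and an estimator attaining it. Section 3 treats skewness and kurtosis, Section 4 treats higher moments, and Section 5 discusses the scope of the results. The proofs are collected in Appendix A.

## 2 Estimation of the linear discriminant from moments

Fix $p\ge2$ and assume that
$$
y\sim\mathrm{Ber}(\alpha_1),\qquad \mathbf x\mid y\sim\mathcal N_p\{y\mu_1+(1-y)\mu_2,\Sigma\},\tag{1}
$$
where $0<\alpha_1<1$, $\mu_1\ne\mu_2$ and $\Sigma$ is positive definite. Write
$$
\alpha_2:=1-\alpha_1,\quad \beta:=\alpha_1\alpha_2,\quad \theta:=\Sigma^{-1}(\mu_2-\mu_1),\quad \tau:=\theta'\Sigma\theta,\quad u_0:=\theta/\|\theta\|.
$$
By Theorem 1 of Radojičić et al. (2021), the LDA estimator of $u_0$ has the limiting covariance matrix
$$
\Psi_U=\frac{1+\beta\tau}{\beta\|\theta\|^2}(I_p-u_0u_0')\Sigma^{-1}(I_p-u_0u_0').
$$

### 2.1 An efficiency bound

A *blind estimator* is a unit vector $u_n$ computed from an i.i.d. sample $\mathbf x_1,\dots,\mathbf x_n$. It is a *moment estimator of order $d$* if it is a measurable function of the joint sample moments of order at most $d$. The function may depend on $n$ and need not be smooth, so data-driven weights are allowed.

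Let $s_n$ be the sign of $u_n'\theta$. We call $u_n$ *regular*, with limiting covariance $\Psi$, if the following holds for all deterministic $A_n=I_p+O(n^{-1/2})$ and $b_n=O(n^{-1/2})$. When computed from the observations $A_n\mathbf x_i+b_n$, whose discriminant is $\theta_n=(A_n')^{-1}\theta$, the estimator satisfies
$$
\sqrt n\,(s_nu_n-\theta_n/\|\theta_n\|)\rightsquigarrow\mathcal N_p(0,\Psi).
$$
By the delta method, every affine equivariant estimator with a centered normal limit is regular. If $\Psi=\Psi_U/e$, we say that $u_n$ has *efficiency* $e$.

Let $z:=\theta'\{\mathbf x-\mathrm E(\mathbf x)\}/\sqrt{\tau(1+\beta\tau)}$ be the standardized discriminant score. Let $\Pi_j$ denote the $L^2$-projection onto the polynomials in $z$ of degree at most $j$, and let $\Pi_\infty:=\mathrm E(\cdot\mid z)$. Define
$$
R_j:=\mathrm E(y-\Pi_jy)^2,\qquad e_d:=1-\frac{R_{d-1}}{R_1},\qquad e_\infty:=1-\frac{R_\infty}{R_1}.
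$$
These quantities depend only on $\beta$ and $\tau$.

**Theorem 1.** *Under model (1), every regular moment estimator of order $d\ge3$ satisfies $e_d\Psi\ge\Psi_U$ in the Loewner order. Every regular blind estimator satisfies $e_\infty\Psi\ge\Psi_U$.*

Thus, compared with LDA, restricting oneself to unlabeled moments of order $d$ costs at least the fraction $1-e_d$ of the sample.

### 2.2 Attaining the bound

With $\rho_0:=\beta\tau/(1+\beta\tau)$, the skewness and excess kurtosis of $z$ are
$$
\gamma_0=(\alpha_1-\alpha_2)\beta^{-1/2}\rho_0^{3/2},\qquad k_0=(\beta^{-1}-6)\rho_0^2.\tag{2}
$$
Here $\rho_0$ is the only positive root of $2\rho^3+k_0\rho=\gamma_0^2$. Hence $(\gamma_0,k_0)$ continuously determines $(\alpha_1,\tau)$, and with it the polynomial
$$
\psi_d(z):=\sqrt{\tau(1+\beta\tau)}\,(\Pi_{d-1}y-\Pi_1y).
$$

Let $\tilde u_n$ be a consistent, affine equivariant moment estimator of order four, such as the one in Theorem 4 below. Rescale it so that the scores $\hat z_i:=\tilde u_n'(\mathbf x_i-\bar{\mathbf x})$ have unit sample variance. Let $\hat\psi$ be the version of $\psi_d$ obtained from their sample skewness and excess kurtosis. With $C_n$ the sample covariance matrix, define the unit vector
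$$
u_n\propto C_n^{-1}\frac1n\sum_{i=1}^n\hat\psi(\hat z_i)(\mathbf x_i-\bar{\mathbf x})-\frac1n\sum_{i=1}^n\hat\psi'(\hat z_i)\,\tilde u_n.\tag{3}
$$
This is well defined with probability tending to one.

**Theorem 2.** *Under model (1), for every $d\ge4$, the estimator (3) is a regular moment estimator of order $d$ with efficiency $e_d>0$.*

## 3 Optimal combination of skewness and kurtosis

Let $\gamma(u)$ and $\kappa(u)$ be the skewness and kurtosis of $u'\mathbf x$, with sample versions $\gamma_n(u)$ and $\kappa_n(u)$.

### 3.1 Convex combinations

Radojičić et al. (2021) maximize the sample version of $\eta=w_1\gamma^2+w_2(\kappa-3)^2$, where $w_1,w_2\ge0$ and $w_1+w_2=1$. The next result shows when some choice of these weights is optimal.

**Theorem 3.** *Under model (1),*
$$
e_3=\frac{\beta(1-4\beta)\tau^2}{2+6\beta\tau+\beta\tau^2},\qquad e_4=1-\frac{6(1+\beta\tau)(2+10\beta\tau+3\beta\tau^2)}{12+\beta\tau(2+\beta\tau)(6+\tau)^2}>0.
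$$

1) *If $\beta>1/6$ or $\beta\le1/(6+\tau)$, then $\eta$ has efficiency $e_4$ for the weights given by*
$$
\frac{w_2}{w_1}=\frac{(1+\beta\tau)(1-6\beta-\beta\tau)}{2(1-6\beta)(2+6\beta\tau+\beta\tau^2)}.\tag{4}
$$
2) *If $1/(6+\tau)<\beta\le1/6$, then every Fisher consistent choice of weights has efficiency at most $e_3$, and $e_3<e_4$.*

The value $e_3$ is the efficiency of skewness-based projection pursuit, and also of the TOBI and 3-JADE estimators studied by Radojičić et al. (2026). No regular third-moment estimator can therefore improve on them.

Formula (4) explains the cut-off points $\delta_1,\delta_2$, at which $\beta=1/6$. The proof shows that an optimal index must reward *low* kurtosis exactly when $\beta(6+\tau)>1$. Squaring the excess kurtosis rewards low kurtosis only when $6\beta>1$. Between these two boundaries the kurtosis term pulls in the wrong direction, and the best convex weighting discards it. The jump in the best weight is the pole of (4).

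### 3.2 An index that is optimal for all mixtures

Allowing negative weights would not give a usable index, as the right weight depends on the unknown parameters. Instead, we let the slope of the index vary with skewness and kurtosis.

By Pearson's inequality, the pair $(a,k)=(\gamma^2,\kappa-3)$ always lies in $\mathcal D:=\{(a,k):0\le a\le k+2\}$. On $\mathcal D$, let $\rho=\rho(a,k)$ be the largest real root of $2\rho^3+k\rho=a$. Starting from $(a,k)$, follow the solution of
$$
\dot a=k-2a-2\rho^3,\qquad \dot k=-(2+k+2\rho+2\rho^2)\tag{5}
$$
until it reaches a point $(0,k_*)$ with $k_*<0$. Define $F(a,k):=k_*^2$, and set $F(0,0):=0$. No model parameters enter this definition.

**Lemma 1.** *The function $F$ is well defined and continuous on $\mathcal D$, and smooth away from the origin. It satisfies $F(a,k)\sim4a+k^2$ at the origin. Under model (1), $u\mapsto F\{\gamma(u)^2,\kappa(u)-3\}$ is maximized on the unit sphere only by $\pm u_0$.*

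**Theorem 4.** *Under model (1), with any $\alpha_1\in(0,1)$ and $\tau>0$, let $u_n$ be any sequence of maximizers of $F\{\gamma_n(u)^2,\kappa_n(u)-3\}$ on the unit sphere. Then, as $n\to\infty$,*

1) *$s_nu_n\to u_0$ almost surely;*
2) *$u_n$ is regular and $\sqrt n\,(s_nu_n-u_0)\rightsquigarrow\mathcal N_p(0,\Psi_U/e_4)$.*

### 3.3 Asymptotic comparisons

Near normality, $F$ reduces to a multiple of the statistic of Jarque and Bera (1980). At the other extreme, it takes its largest value on the boundary $\kappa=\gamma^2+1$ of two-point distributions. The table shows the gain from using $F$ at $\alpha_1=\delta_1$, computed from Theorem 3.

| $\tau$ | 5 | 15 | 50 | $\to\infty$ |
|---|---|---|---|---|
| Best convex combination | 0.124 | 0.229 | 0.296 | 1/3 |
| Index $F$ | 0.156 | 0.411 | 0.723 | 1 |

More generally, for fixed $\beta\le1/6$ and $\tau\to\infty$, the efficiency of the best convex combination tends to $1-4\beta$, while that of $F$ tends to one.

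## 4 Moments of higher order

By Theorems 1 and 4, a regular moment estimator can improve on $F$ only by using moments beyond the fourth. We first describe the possible gain when only one of $d$ and $\tau$ grows.

**Theorem 5.** *Fix $\alpha_1\in(0,1)$.*

1) *For fixed $d\ge3$ and $m:=\lfloor d/2\rfloor$, as $\tau\to\infty$,*
$$
1-e_d\sim(4\beta)^{d-2m}\,m!\binom{2m-1}{m}^2\tau^{1-m},\qquad 1-e_\infty\sim\sqrt{\pi\beta\tau/2}\;e^{-\tau/8}.
$$
2) *For fixed $\tau$, as $d\to\infty$, we have $\log(e_\infty-e_d)\sim-2\pi\sqrt{d/\tau}$.*

For large $\tau$, the losses at orders $3,4,5,6$ are thus asymptotic to $4\beta$, $18/\tau$, $72\beta/\tau$ and $600/\tau^2$. Part 2), together with Theorems 1 and 2, shows that $e_\infty$ is the supremum of the efficiencies of all regular blind estimators.

Our final theorem gives the order at which the loss from using moments falls to the loss from blindness itself.

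**Theorem 6.** *Fix $\alpha_1\in(0,1)$. Let $\tau\to\infty$ and let $d=d(\tau)\ge3$ satisfy*
$$
2\pi\sqrt{d/\tau}-\log\tau-\log\log\tau\to c\in[-\infty,\infty].
$$
*Then*
$$
\frac{1-e_d}{1-e_\infty}\to\exp\Big(\frac4{\pi^2}e^{-1-c}\Big),
$$
*where the limit is $\infty$ for $c=-\infty$ and $1$ for $c=\infty$.*

In particular, for any $\varepsilon\in(0,1)$, the ratio diverges if $d\le(1-\varepsilon)\tau\log^2\tau/(4\pi^2)$ and tends to one if $d\ge(1+\varepsilon)\tau\log^2\tau/(4\pi^2)$. Within the transition, its reciprocal traces a Gumbel distribution function that does not depend on the mixing proportion.

## 5 Discussion

Among regular estimators, skewness-based projection pursuit already exhausts the first three moments. The convex combination does not always exhaust the first four, but the index $F$ does, and it requires no weights to be chosen. For higher orders, Theorems 5 and 6 quantify the remaining room for improvement.

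All efficiencies here are limits as $n\to\infty$ with $p$, $d$ and the model fixed. Theorems 5 and 6 describe these limits and do not give the sample size at which an estimator of high order approaches them. Theorem 4 concerns global maximizers, and we have not studied their computation. For $d>4$ we attain the bound in two steps. Whether a single projection index can do so throughout the model remains open.

## A Proofs of technical results

Notation introduced inside a proof is local to it.

### A.1 Canonical coordinates

Put $V:=1+\beta\tau$. Choose a $p\times(p-1)$ matrix $W$ with $W'\Sigma W=I_{p-1}$ and $W'(\mu_2-\mu_1)=0$, and let $g:=W'\{\mathbf x-\mathrm E(\mathbf x)\}$. Then
$$
\sqrt V z=\sqrt\tau(\alpha_1-y)+N,
$$
where $y$, $N\sim\mathcal N(0,1)$ and $g\sim\mathcal N_{p-1}(0,I_{p-1})$ are independent.

The projection $z+v'g$ corresponds to the unit vector $u_0+Lv+O(\|v\|^2)$, where $L:=\sqrt{\tau V}\|\theta\|^{-1}(I_p-u_0u_0')W$. Since $\Sigma^{-1}=\theta\theta'/\tau+WW'$,
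$$
LL'=\beta\tau\Psi_U.\tag{A.1}
$$
Hence an estimated projection $z+v_n'g$ with $\sqrt n\,v_n\rightsquigarrow\mathcal N(0,I_{p-1}/\mathcal I)$ has efficiency $\mathcal I/(\beta\tau)$.

We have $\Pi_1y=\alpha_1-\beta\sqrt{\tau/V}\,z$ and $R_1=\beta/V$. Put $S:=\sqrt VN-z=\sqrt{\tau V}(y-\Pi_1y)$. Gaussian integration by parts gives, for every polynomial $q$,
$$
\mathrm E\,q'(z)=\mathrm E\{(S+z)q(z)\}.\tag{A.2}
$$
The polynomial $\psi_d(z)=\Pi_{d-1}S$ is orthogonal to $1$ and $z$, so
$$
\mathcal I_d:=\mathrm E\,\psi_d(z)^2=\mathrm E\,\psi_d'(z)=\tau V(R_1-R_{d-1})=\beta\tau e_d.\tag{A.3}
$$

### A.2 Proofs for Section 2

**Proof of Theorem 1.** Let $\mathbf m(z,g)$ be the vector of all monomials of degrees $1,\dots,d$. Let $\Omega$ be its covariance matrix, which is nonsingular. The estimator is a function of $Y_n:=\sqrt n(\bar{\mathbf m}-\mathrm E\,\mathbf m)$.

We use Prohorov's theorem (see Bally and Caramellino, 2016): if i.i.d. vectors have a finite nonsingular covariance matrix and one of their partial sums has a density, then the central limit theorem holds in total variation. To check the density condition, note that the partial derivatives of $\mathbf m$, taken at all points, span the whole space. Otherwise a nonconstant polynomial would have zero gradient. The sum of $\mathbf m$ over sufficiently many observations is therefore a polynomial map whose Jacobian has full row rank somewhere, hence almost everywhere, and this sum has a density. Thus $Y_n\to\mathcal N(0,\Omega)$ in total variation.

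Fix $v\in\mathbb R^{p-1}$ and rotate each $(z_i,g_i)$ for time $n^{-1/2}$ along the flow $\dot z=-v'g$, $\dot g=zv$. This is an affine map of the kind allowed in the definition of regularity, and it moves the unit discriminant to $u_0+Lv/\sqrt n+O(1/n)$. It acts on $\mathbf m$ by a matrix tending to the identity. After the rotation, therefore, $Y_n\to\mathcal N(\dot{\mathbf m},\Omega)$ in total variation, where
$$
\dot{\mathbf m}=\mathrm E\{z\,(v'\nabla_g)\mathbf m-(v'g)\,\partial_z\mathbf m\}=-\mathrm E(\mathbf m\,S\,v'g)
$$
by (A.2) and integration by parts in $g$.

Testing against monomials shows that the projection of $S\,v'g$ onto the polynomials of degree at most $d$ is $\psi_d(z)v'g$. Hence $\dot{\mathbf m}'\Omega^{-1}\dot{\mathbf m}=\mathcal I_d\|v\|^2$.

For $t\in\mathbb R^p$, the statistic $\sqrt n\,t'(s_nu_n-u_0)$ converges weakly to $\mathcal N(0,t'\Psi t)$ without the rotation and to $\mathcal N(t'Lv,t'\Psi t)$ with it. Total variation distance cannot increase under measurable maps or weak limits. Between normal laws with a common covariance, it is a strictly increasing function of the Mahalanobis distance. Consequently
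$$
(t'Lv)^2\le\mathcal I_d\|v\|^2\,t'\Psi t.
$$
Taking $v=L't$ and using (A.1) and (A.3) gives $e_d\Psi\ge\Psi_U$.

For the second claim, the same rotations form a submodel that is differentiable in quadratic mean, with score $\mathrm E(S\mid z)g$ up to sign. Its information matrix is $\beta\tau e_\infty I_{p-1}$. The convolution theorem (van der Vaart, 1998, Theorem 8.8) gives $\Psi\ge LL'/(\beta\tau e_\infty)$. ∎

**Proof of Theorem 2.** We have $e_d\ge e_4>0$ by Theorem 3, whose proof does not use the present result. The estimator (3) uses only moments of order at most $d$ and is affine equivariant, so we may work in the coordinates $(z,g)$. Changing the sign of $\tilde u_n$ replaces $\hat\psi(t)$ by $-\hat\psi(-t)$ and changes the sign of (3). We may thus assume that $\tilde u_n\to(1,0)$ and $\hat\psi\to\psi_d$ in probability.

The first coordinate of the right-hand side of (3) tends to $\mathrm E\{z\psi_d(z)\}-\mathrm E\,\psi_d'(z)=-\mathcal I_d$. The other coordinates are a smooth function of $\bar{\mathbf m}$, $\tilde u_n$ and the coefficients of $\hat\psi$. By integration by parts in $g$, this function vanishes at $\bar{\mathbf m}=\mathrm E\,\mathbf m$, whatever the other two arguments are. By the mean value theorem, replacing those arguments by their limits changes it by $o_p(n^{-1/2})$.

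Since $\psi_d(z)$ is orthogonal to $1$, $z$ and $g$, and $\mathrm E\{\psi_d'(z)g\}=0$, the centering and the factor $C_n^{-1}$ also contribute $o_p(n^{-1/2})$. The estimated projection is therefore proportional to $z+v_n'g$ with
$$
v_n=-\frac1{n\mathcal I_d}\sum_{i=1}^n\psi_d(z_i)g_i+o_p(n^{-1/2}).
$$
The central limit theorem and (A.3) finish the proof. ∎

### A.3 Proofs for Section 3

The polynomials $q_2(z):=z^2-\gamma_0z-1$ and $q_3(z):=z^3-(3+k_0)z-\gamma_0$ are orthogonal to $1$ and $z$. Let $M$ be their covariance matrix and let $\mathbf b:=(\gamma_0,k_0)'$. By (A.2), their covariances with $S$ are $-\mathbf b$. Thus
$$
\mathcal I_3=\gamma_0^2/M_{11},\qquad \mathcal I_4=\mathbf b'M^{-1}\mathbf b.\tag{A.4}
$$

**Lemma A.1.** *Let $J(\gamma,\kappa)$ be continuous, even in $\gamma$, and twice continuously differentiable near $(\gamma_0,3+k_0)$. Put $\mathbf j:=(3J_\gamma,4J_\kappa)'$ at this point. Assume that $\mathbf j'\mathbf b>0$ and that $J\{\gamma(u),\kappa(u)\}$ is maximized only by $\pm u_0$. Then every sequence of sample maximizers is strongly consistent up to sign and regular, with efficiency*
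$$
\frac{(\mathbf j'\mathbf b)^2}{\beta\tau\,\mathbf j'M\mathbf j}.
$$
*This equals $e_4$ when $\mathbf j\propto M^{-1}\mathbf b$.*

**Proof.** The sample moments converge almost surely, so $\gamma_n$ and $\kappa_n$ converge uniformly on the sphere. This gives consistency.

Parametrize the projections near $z$ by $z+v'g$. Their skewness is $\gamma_0(1+\|v\|^2)^{-3/2}$ and their excess kurtosis is $k_0(1+\|v\|^2)^{-2}$. The population index thus has Hessian $-(\mathbf j'\mathbf b)I_{p-1}$ at $v=0$. The sample Hessian converges to the population Hessian uniformly near $0$.

Let $z_i^*$ be the $z_i$ standardized by their sample mean and standard deviation $\hat\sigma$. At $v=0$,
$$
\nabla\gamma_n=\frac3{n\hat\sigma}\sum_i(z_i^{*2}-\gamma_nz_i^*-1)g_i,\qquad \nabla\kappa_n=\frac4{n\hat\sigma}\sum_i(z_i^{*3}-\kappa_nz_i^*-\gamma_n)g_i.
$$
Each average $n^{-1}\sum_iz_i^lg_i$ is $O_p(n^{-1/2})$, so the estimated coefficients may be replaced by their limits. Expanding the first-order condition gives
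$$
v_n=\frac1{n\,\mathbf j'\mathbf b}\sum_i\{j_1q_2(z_i)+j_2q_3(z_i)\}g_i+o_p(n^{-1/2}),
$$
which yields the efficiency. The expansion holds for every choice of maximizers, and the set of maximizing lines is affine equivariant. Regularity follows. ∎

**Proof of Theorem 3.** The fifth and sixth cumulants of $z$ are $k_5=\gamma_0(1-12\beta)\tau/V$ and $k_6=\beta(1-30\beta+120\beta^2)\tau^3/V^3$. Put
$$
A:=2+6\beta\tau+\beta\tau^2,\qquad \Delta:=6+24\beta\tau+9\beta(1-2\beta)\tau^2+\beta(1-3\beta)\tau^3.
$$
In agreement with the moment calculations of Radojičić et al. (2021),
$$
\begin{aligned}
M_{11}&=2+k_0-\gamma_0^2=A/V^3,\\
M_{12}&=k_5+6\gamma_0-\gamma_0k_0=\gamma_0(6+\tau)/V^2,\\
M_{22}&=6+9k_0+9\gamma_0^2+k_6-k_0^2=\Delta/V^4.
\end{aligned}
$$
Multiplying out gives $\det M=\{12+\beta\tau(2+\beta\tau)(6+\tau)^2\}/V^6$ and
$$
\mathbf c:=(\det M)M^{-1}\mathbf b=\Big(\frac{3\gamma_0A}{V^3},\ \frac{2\beta\tau^2(1-6\beta-\beta\tau)}{V^4}\Big)'.\tag{A.5}
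$$
Now (A.3) and (A.4) give the formula for $e_3$, as well as
$$
e_4=\frac{\beta\tau^2\{6(1-4\beta)+2(1-3\beta)\tau+\beta\tau^2\}}{12+\beta\tau(2+\beta\tau)(6+\tau)^2}>0,
$$
which rearranges to the stated form.

A projection having correlation $r$ with $z$ has $\eta=w_1\gamma_0^2r^6+w_2k_0^2r^8$. Lemma A.1 therefore applies, with $\mathbf j=(6w_1\gamma_0,8w_2k_0)'$, unless $\eta$ vanishes identically. Under (4) we have $\mathbf j\propto\mathbf c$, and in case 1) the ratio (4) is nonnegative. This proves 1).

In case 2), $j_2\ge0$ and $c_2<0$. Putting $t:=j_1+j_2M_{12}/M_{11}$, we get
$$
0<\mathbf j'\mathbf b=t\gamma_0+j_2c_2/M_{11}\le t\gamma_0,\qquad \mathbf j'M\mathbf j\ge t^2M_{11}.
$$
The efficiency is thus at most $e_3$. Finally, $\mathcal I_4-\mathcal I_3=c_2^2/(M_{11}\det M)>0$. ∎

**Proof of Lemma 1 and Theorem 4.** On $\mathcal D$ we have $0\le\rho\le1$ and $k+2\rho^2\ge0$. Away from the origin $6\rho^2+k>0$, so $\rho$ extends smoothly to a neighborhood of $\mathcal D\setminus\{0\}$. Write (5) as $(\dot a,\dot k)=(Y,-X)$, where $X\ge2$.

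On the edge $a=k+2$ we have $\rho=1$ and $Y=-X$, so the flow runs along this edge. On the edge $a=0$, the flow enters $\mathcal D$ when $k>0$ and crosses outwards transversally when $k<0$.

The function $B:=4a+k^2$ satisfies $\dot B=-12a-2k(k+2\rho^2)$. If $k\ge0$, then $k\rho\le a$, so $0\le2k(k+2\rho^2)\le2k^2+4a$. If $k<0$, then $|k|\le2\rho^2$ and $k+2\rho^2=a/\rho$, so $0\le-2k(k+2\rho^2)\le4a$. In both cases
$$
-4B\le\dot B\le0.
$$
A trajectory starting away from the origin therefore stays bounded and does not reach the origin in finite time. As $\dot k\le-2$, it must leave $\mathcal D$, and it can only do so at a point $(0,k_*)$ with $-2\le k_*<0$. This takes time at most $(k-k_*)/2\le\sqrt B$. Hence $Be^{-4\sqrt B}\le F\le B$, which gives the claims at the origin.

By transversality, $F$ is smooth with nonzero gradient on $\mathcal D\setminus\{0\}$. It is constant along the flow, so $\nabla F=\omega\,(X,Y)$ for a continuous nonvanishing function $\omega$. On the negative $k$-axis, $F_k=2k<0$ and $Y<0$. By connectedness, $\omega>0$ everywhere.

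At $(a,k)=(\gamma_0^2,k_0)$ we have $\rho=\rho_0$, $X=A/V^2$ and $Y=\beta\tau^2(1-6\beta-\beta\tau)/V^3$. For $J=F(\gamma^2,\kappa-3)$, comparison with (A.5) gives
$$
\mathbf j=(6\gamma_0F_a,4F_k)'=2\omega V\mathbf c.
$$
In particular, $\mathbf j'\mathbf b=6aF_a+4kF_k>0$, for all $\alpha_1$ and $\tau$.

A projection having correlation $r\in(0,1]$ with $z$ is itself a two-group normal mixture with a common variance, and it has $(a,k)=(\gamma_0^2r^6,k_0r^4)$. The last inequality, applied to this mixture, shows that $F$ is strictly increasing in $r$. This completes the proof of Lemma 1, and Theorem 4 follows from Lemma A.1. ∎

### A.4 Proofs for Section 4

Let $2\pi x$ denote the posterior log odds of $y=1$, which is an affine function of $z$. Put
$$
\ell:=\log(\alpha_1/\alpha_2),\qquad G(x):=\exp\Big\{-\frac{(2\pi x-\ell)^2}{4\tau}\Big\},\qquad K:=\sqrt{\frac{\pi\beta}{2\tau}}\,e^{-\tau/8}.
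$$
The joint density of $(x,y)$ is $2KG(x)^2e^{(2y-1)\pi x}$, and $\mathrm E(y\mid x)=(1+\tanh\pi x)/2$. Let $\mathcal H$ be the complex Hilbert space $L^2(\mathbb R,\cosh\pi x\,dx)$, with norm $\|\cdot\|$. Then
$$
R_\infty=K\int\frac{G(x)^2}{\cosh\pi x}dx,\qquad R_{d-1}-R_\infty=K\mathcal E,\qquad \mathcal E:=\min_{\deg q<d}\|(\tanh\pi x-q)G\|^2.\tag{A.6}
$$
Allowing complex coefficients in $q$ does not change the minimum. We use the classical integrals
$$
\int_{\mathbb R}\frac{e^{iux}}{\cosh\pi x}dx=\frac1{\cosh(u/2)}\quad(|\mathrm{Im}\,u|<\pi),\qquad \tanh\pi x=\frac1\pi\int_0^\infty\frac{\sin ux}{\sinh(u/2)}du.\tag{A.7}
$$
By dominated convergence, $R_\infty\sim K$ as $\tau\to\infty$.

**Proof of Theorem 5.** 1) Since $R_1\sim1/\tau$, the claim on $e_\infty$ follows from $R_\infty\sim K$.

The score $z$ is an affine function of $y+N/\sqrt\tau$. The map $q\mapsto Q(t):=\mathrm E\,q(t+N/\sqrt\tau)$ is a bijection of the polynomials of degree less than $d$. Expanding in Hermite polynomials of $N$ gives
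$$
R_{d-1}=\min_{\deg Q<d}\mathrm E\Big[\{Q(y)-y\}^2+\sum_{j\ge1}\frac{Q^{(j)}(y)^2}{j!\,\tau^j}\Big].
$$
Consider the conditions $Q(0)=0$, $Q(1)=1$ and $Q^{(j)}(0)=Q^{(j)}(1)=0$ for $1\le j<m$. With $D:=\binom{2m-1}m$, their solutions of degree less than $d$ are
$$
Q(t)=mD\int_0^ts^{m-1}(1-s)^{m-1}ds+a\,t^m(1-t)^m,
$$
where $a=0$ if $d=2m$ and $a$ is arbitrary if $d=2m+1$.

These polynomials show that $R_{d-1}=O(\tau^{-m})$. It follows that the minimizers have bounded derivatives of orders $0,\dots,m$ at $0$ and $1$, hence bounded coefficients, and that their limit points satisfy the conditions above. Therefore
$$
\tau^mR_{d-1}\to m!\min_a\{\alpha_2(D+a)^2+\alpha_1(D-a)^2\},
$$
with the minimum over admissible $a$. This equals $m!D^2$ for even $d$ and $4\beta\,m!D^2$ for odd $d$.

2) Let $\sigma_-<\sqrt\tau/(2\pi)<\sigma_+$. The weight $G^2\cosh\pi x$ is bounded below by a positive multiple of the $\mathcal N(0,\sigma_-^2)$ density, and above by a multiple of the $\mathcal N(0,\sigma_+^2)$ density.

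By (A.7), the $j$th normalized Hermite coefficient of $\tanh(\pi\sigma N)$ vanishes for even $j$. For odd $j$, its modulus is
$$
\frac1{\pi\sigma\sqrt{j!}}\int_0^\infty\frac{u^je^{-u^2/2}}{\sinh\{u/(2\sigma)\}}du=\exp\Big\{-\frac{\sqrt j}{2\sigma}+O(\log j)\Big\},
$$
by Laplace's method and Stirling's formula. The squared approximation error under $\mathcal N(0,\sigma^2)$ is thus $\exp\{-\sqrt d/\sigma+O(\log d)\}$. Let $\sigma_\pm\to\sqrt\tau/(2\pi)$ and use (A.6). ∎

The proof of Theorem 6 needs one auxiliary lemma. It introduces the function that will turn out to be the limiting residual in (A.6). Let $H^2$ be the Hardy space of the unit disc, and parametrize the disc by $\zeta=\tanh(u/2)$, $|\mathrm{Im}\,u|<\pi/2$. For $\lambda>0$, define
$$
\Theta_\lambda:=e^{-4\lambda\sinh^2(u/2)}=\exp\Big(-\frac{4\lambda\zeta^2}{1-\zeta^2}\Big),\qquad f_\lambda(w):=\frac1\pi\int_0^\infty\Theta_\lambda\frac{\sin uw}{\sinh(u/2)}du,
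$$
and $r_\lambda(w):=\tanh\pi w-f_\lambda(w)$. The function $f_\lambda$ is entire of order at most one.

**Lemma A.2.** *The map $(\mathcal Tf)(\zeta):=\cosh(u/2)\int f(x)e^{iux}dx$ is unitary from $\mathcal H$ onto $H^2$. Moreover, $r_\lambda\in\mathcal H$, $\mathcal Tr_\lambda=i(1-\Theta_\lambda)/\zeta$ and $\|r_\lambda\|^2=e^{4\lambda}-1$.*

**Proof.** We have $(\mathcal Tf)(\zeta)=\langle f,k_u\rangle$, where $k_u(x):=\overline{\cosh(u/2)e^{iux}}/\cosh\pi x$. The $k_u$ span a dense subspace, by uniqueness of Fourier transforms. By (A.7),
$$
\langle k_{u_2},k_{u_1}\rangle=\frac{\cosh(u_1/2)\cosh(\bar u_2/2)}{\cosh\{(u_1-\bar u_2)/2\}}=\frac1{1-\zeta_1\bar\zeta_2}.
$$
This is the reproducing kernel of $H^2$, so $\mathcal T$ is unitary.

The function $\Theta_\lambda$ is bounded in the disc, equals $1$ at $0$, and has modulus $e^{2\lambda}$ almost everywhere on the circle. Hence $i(1-\Theta_\lambda)/\zeta$ lies in $H^2$ with squared norm $e^{4\lambda}-1$. Its preimage has Fourier transform $i(1-\Theta_\lambda)/\sinh(u/2)$, and equals $r_\lambda$ by Fourier inversion and (A.7). ∎

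**Proof of Theorem 6.** Since $e_d$ is nondecreasing in $d$, it suffices to treat finite $c$. Put $\lambda:=\pi^{-2}e^{-1-c}$. By (A.6), we must show that $\mathcal E\to e^{4\lambda}-1$, and we may pass to subsequences to do so. Throughout, $\tau$ is large, $w=x+i\sigma$ is a complex variable, and constants $C$ depend on neither $\tau$ nor $w$. Note that $G\to1$ locally uniformly.

*Step 1: a potential matched to the weight.* Let $b>0$ solve $\pi^2b^2/\tau-b=d-1$, and put
$$
\Lambda:=2\pi^2b/\tau=1+\sqrt{1+4\pi^2(d-1)/\tau}=\log\tau+\log\log\tau+1+c+o(1).
$$
Then $\lambda_\tau:=2be^{-\Lambda}\to\lambda$ and $2b\le\tau\log\tau$. Write $s(w):=\sqrt{1-w^2/b^2}$, with nonnegative real part. Define a signed density on $[-b,b]$ and its potential by
$$
\mu(t):=\frac{\Lambda s(t)-\operatorname{artanh}s(t)}{\pi},\qquad U(w):=\int_{-b}^b\log|1-w/t|\,\mu(t)\,dt.
$$
The total mass of $\mu$ is $\Lambda b/2-b=d-1$. The function $U$ is continuous, harmonic off $[-b,b]$, symmetric about both axes, and zero at the origin. For $\sigma>0$,
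$$
\partial_xU-i\partial_\sigma U=\int\frac{\mu(t)\,dt}{w-t}=\frac{\Lambda w}b-i\Lambda s(w)+i\log\frac{b\{1+s(w)\}}{-iw}.\tag{A.8}
$$
By analyticity it is enough to check this at $w=i\sigma$, where it follows from
$$
\frac\sigma\pi\int_{-b}^b\frac{s(t)\,dt}{\sigma^2+t^2}=s(i\sigma)-\frac\sigma b,\qquad \frac\sigma\pi\int_{-b}^b\frac{\operatorname{artanh}s(t)\,dt}{\sigma^2+t^2}=\operatorname{arsinh}\frac b\sigma.
$$
The first identity is the Stieltjes transform of the semicircle law. The second is verified by differentiating in $b$.

We draw three consequences from (A.8).

First, let $Q(x):=\pi^2x^2/\tau-\pi|x|/2$. Taking boundary values shows that $U=Q$ on $[-b,b]$. For $x>b$ it gives $(Q-U)'=\Lambda|s|-\arctan|s|$, which is nonnegative, and at least one for $x\ge2b$. Thus $U(x)\le Q(x)-(|x|-2b)_+$ on $\mathbb R$. Also,
$$
C^{-1}e^{-Q(x)+\pi\ell x/\tau}\le G(x)\sqrt{\cosh\pi x}\le Ce^{-Q(x)+\pi\ell x/\tau}.\tag{A.9}
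$$
Since $\min(|x|,2b)/\tau\le1+\log(1+|x|)$, we obtain
$$
e^{U(x)}G(x)\sqrt{\cosh\pi x}\le C(1+|x|)^{\pi|\ell|}.\tag{A.10}
$$

Second, $\mathrm{Re}\,s(w)\le1+\sigma/b$ and $|1+s(w)|\ge1$. These give $\partial_\sigma U\le\log(2|w|/\lambda_\tau)$, so
$$
U(x+i)\le U(x)+\log(1+|x|)+C.\tag{A.11}
$$

Third, (A.8) differs from $-i\log(-iw/\lambda)$ by $o(1)$, uniformly on bounded subsets of the upper half-plane. Integrating from the origin gives, locally uniformly in $\mathbb C$,
$$
U(w)\to U_\infty(w):=|\sigma|\log\frac{|\sigma|}{e\lambda}-\int_0^{|x|}\arctan\frac t{|\sigma|}\,dt,\tag{A.12}
$$
where $U_\infty(x)=-\pi|x|/2$ on the real line.

*Step 2: a polynomial that imitates the potential.* On bounded sets, $\mu(t)-\pi^{-1}\log(|t|/\lambda)\to0$ uniformly. We can therefore fix $t_0\ge1$ so large that eventually $\mu(t_0)>0$ and $m_0:=\int_{-t_0}^{t_0}\mu\ge6+\pi|\ell|$. The numbers $m_0$ stay bounded. Since $\operatorname{artanh}(s)/s$ increases in $s$, the density $\mu$ is positive on $[t_0,b)$.

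Put $\mathcal M(t):=\int_{t_0}^{\min(t,b)}\mu$. For integers $1\le j\le\mathcal M(b)$, define $t_j\in(t_0,b]$ by $\mathcal M(t_j)=j$, and let
$$
P(w):=\prod_j(1-w^2/t_j^2).
$$
Its degree is at most $2\mathcal M(b)=d-1-m_0$.

Let $|\sigma|\ge1$ and $\phi(t):=\log|1-w^2/t^2|$. Integration by parts gives
$$
\log|P(w)|-\int_{t_0}^b\phi\mu=\int_{t_0}^\infty(\mathcal M-\lfloor\mathcal M\rfloor)\phi'.
$$
On $[1,2|w|]$ we have $|\phi'|\le|t-w|^{-1}+|t+w|^{-1}+2/t$, and beyond this interval $|\phi'|\le3|w|^2/t^3$. Hence $\int_1^\infty|\phi'|\le4\log|w|+C$. Moreover, $\int_0^{t_0}\phi\mu=m_0\log|w|+O(1)$. As $U(w)=\int_0^b\phi\mu$, we conclude that
$$
\big|\log|P(w)|-U(w)+m_0\log|w|\big|\le4\log|w|+C\qquad(|\sigma|\ge1).\tag{A.13}
$$

The zeros of $P$ are real, so $|P(x+i\sigma)|\le|P(x+i)|$ for $|\sigma|\le1$. Together with (A.10), (A.11), (A.13) and the choice of $t_0$, this yields
$$
|P(x)|\,G(x)\sqrt{\cosh\pi x}\le C/(1+|x|).\tag{A.14}
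$$
It also shows that $P$ is locally bounded uniformly in $\tau$. Along a subsequence, $P$ converges locally uniformly to an entire function $\Phi$ with $\Phi(0)=1$. By (A.12) and (A.13),
$$
\big|\log|\Phi(w)|-U_\infty(w)\big|\le C\log(2+|w|)\qquad(|\sigma|\ge1),\tag{A.15}
$$
and $\Phi$ has order at most one.

The $t_j$ converge to distinct limits, which tend to infinity with $j$. By Hurwitz's theorem, the zeros of $\Phi$ are simple and are exactly the limits of the $\pm t_j$. By (A.14) and dominated convergence, $PG\to\Phi$ in $\mathcal H$. Likewise, for each zero $t$ of $\Phi$, the function $\Phi/(x-t)$ is the $\mathcal H$-limit of $PG/(x\mp t_j)$ for the corresponding $j$. Let $\mathcal L\subset\mathcal H$ be the closed span of these functions $\Phi/(x-t)$.

*Step 3: the upper bound.* Let $\mathcal R$ be the set of $\mathcal H$-limits, along our subsequence, of functions $(\tanh\pi x-q)G$ with $\deg q<d$. This set is closed. Fix $\lambda'>\lambda$. We will show that $r_{\lambda'}\in\mathcal R$.

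The function $\tanh(\pi w)/P(w)$ tends to zero on circles of large integer radius, so it is the sum of its principal parts. Hence, for a polynomial $q_0$ of degree less than $\deg P$,
$$
\tanh\pi x-q_0(x)=P(x)\sum_{\nu\in i(\mathbb Z+1/2)}\frac1{\pi P(\nu)(x-\nu)}.
$$
As $P(\nu)\ge1+|\nu|^2/t_1^2$, the sum converges as $\tau\to\infty$, uniformly on $\mathbb R$, to the bounded function
$$
\Xi(x):=\sum_\nu\frac1{\pi\Phi(\nu)(x-\nu)}.
$$
Thus $\Phi\Xi+\mathcal L\subset\mathcal R$. It remains to prove that $\chi:=r_{\lambda'}-\Phi\Xi\in\mathcal H$ belongs to $\mathcal L$.

The poles of $r_{\lambda'}$ and $\Phi\Xi$ cancel, so $\chi$ is entire. On circles of integer radius, $|\chi|\le|f_{\lambda'}|+C(1+|\Phi|)$, so $\chi$ has order at most one. We claim that
$$
\chi(w)/\Phi(w)\to0\quad\text{as }w\to\infty\text{ along the four rays }|x|=|\sigma|.\tag{A.16}
$$
By symmetry, take $w=\sigma(1+i)$ with $\sigma>0$. There $U_\infty(w)=\sigma\log\{\sqrt2\sigma/(e\lambda)\}-\pi\sigma/4$. In the representation
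$$
f_{\lambda'}(w)=\frac i{2\pi}\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{\Theta_{\lambda'}e^{-iuw}}{\sinh(u/2)}du,
$$
move the contour to $u=v-i\pi/4$, $v\in\mathbb R$. The pole at the origin contributes a term of modulus one, and $1/|\sinh(u/2)|$ is integrable on the new contour. Therefore
$$
|f_{\lambda'}(w)|\le1+C\max_v\exp\Big(\sigma v-\frac{\lambda'e^v}{\sqrt2}-\frac{\pi\sigma}4\Big)=1+C(\lambda/\lambda')^\sigma e^{U_\infty(w)}.
$$
On the ray, $\tanh\pi w$ is bounded and $\Xi(w)\to0$. Now (A.15) gives (A.16).

Let $h\in\mathcal H$ be orthogonal to $\mathcal L$, and put
$$
D(w):=\frac1{\Phi(w)}\int_{\mathbb R}\frac{\chi(t)\Phi(w)-\Phi(t)\chi(w)}{t-w}\,\overline{h(t)}\cosh\pi t\,dt.
$$
The integral is entire of order at most one. To see this, use the Cauchy–Schwarz inequality where $|t-w|\ge1$, and bound the difference quotient by the maximum principle where $|t-w|<1$. The integral vanishes at every zero of $\Phi$, because $h\perp\mathcal L$. So $D$ is an entire quotient of functions of order at most one, and itself has order at most one.

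On the four rays, $|w/(t-w)|\le\sqrt2$ for real $t$. Dominated convergence and (A.16) then give $wD(w)\to-\langle\chi,h\rangle$ along the rays. By the Phragmén–Lindelöf principle in the four sectors of opening $\pi/2$, the function $wD(w)$ is bounded, hence constant. It vanishes at the origin, so $\langle\chi,h\rangle=0$.

This proves that $\chi\in\mathcal L$ and $r_{\lambda'}\in\mathcal R$. By Lemma A.2, letting $\lambda'\downarrow\lambda$ gives $\limsup\mathcal E\le e^{4\lambda}-1$.

*Step 4: the lower bound.* Fix $\lambda'>\lambda$. By Step 3, there are polynomials $q_1$ of degree less than $d$ with $(\tanh\pi x-q_1)G\to r_{\lambda'}$ in $\mathcal H$. Write the minimizer in (A.6) as $q_1+q$. Then $\|qG\|\le C$.

We first bound $q$ in the complex plane. Let $|w|\le b/4$ and $\sigma\ne0$. The harmonic measure at $w$ of the complement of $[-b,b]$ in the Riemann sphere has the density
$$
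\omega(t)=\frac1{\pi\sqrt{b^2-t^2}}\,\mathrm{Re}\frac{\sqrt{w^2-b^2}}{w-t},
$$
where $\sqrt{w^2-b^2}\sim w$ at infinity. This is at most $C/|w-t|$ for $|t|\le b/2$ and at most $C/\sqrt{b^2-t^2}$ otherwise. Hence $\int\omega^{3/2}\le C|\sigma|^{-1/2}$. Writing $w=b\cosh(a+i\vartheta)$ with $a>0$, we also have $|\int t\,\omega(t)\,dt|=be^{-a}|\cos\vartheta|\le|x|$.

The function $\log|q|-U$ is subharmonic off $[-b,b]$. It is bounded above at infinity, since $\deg q\le d-1$. Apply the maximum principle, then $U=Q$ on $[-b,b]$ and (A.9), and finally Jensen's inequality twice. With $\Gamma(t):=|q(t)|^2G(t)^2\cosh\pi t$, this gives
$$
\begin{aligned}
2\log|q(w)|-2U(w)&\le\int\omega\log\frac\Gamma\omega+\int\omega\log\omega+\frac{2\pi|\ell x|}\tau+C\\
&\le\log\|qG\|^2+2\log\int\omega^{3/2}+\frac{2\pi|\ell x|}\tau+C.
\end{aligned}
$$
Thus $|q(w)|\le C|\sigma|^{-1/2}\exp\{U(w)+\pi|\ell x|/\tau\}$.

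Because $|\sigma|^{-1/2}$ is locally integrable in the plane, the mean value inequality shows that $q$ is locally bounded uniformly in $\tau$. Along a further subsequence, $q$ converges locally uniformly to an entire function $q_\infty$ with
$$
|q_\infty(w)|\le C|\sigma|^{-1/2}e^{U_\infty(w)}.\tag{A.17}
$$
Then $qG\to q_\infty$ weakly in $\mathcal H$, and so
$$
\liminf\mathcal E\ge\|r_{\lambda'}-q_\infty\|^2.\tag{A.18}
$$

For large real $u$, move the Fourier integral of $q_\infty$ to the line at height $\sigma=\lambda e^{u}$. The shift is justified by (A.12) and (A.17), which also give
$$
\Big|\int q_\infty(x)e^{iux}dx\Big|\le C\sigma^{1/2}\Big(\frac\sigma{e\lambda}\Big)^\sigma e^{-u\sigma}\le C\exp(u/2-\lambda e^u).
$$
The lower half-plane gives the same bound, with $|u|$ in place of $u$, as $u\to-\infty$. Now consider
$$
B:=1+i\zeta\,\mathcal T(r_{\lambda'}-q_\infty)=\Theta_{\lambda'}-i\zeta\,\mathcal Tq_\infty\in H^2.
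$$
By Lemma A.2, $B(0)=1$ and $\|B\|_{H^2}^2=1+\|r_{\lambda'}-q_\infty\|^2$. For real $\zeta\to\pm1$, the bound just proved and the definition of $\Theta_{\lambda'}$ give
$$
\log|B(\zeta)|\le-\{\lambda+o(1)\}e^{|u|},\qquad e^{|u|}=\frac{1+|\zeta|}{1-|\zeta|}.
$$

We finish with the mean type formula (de Branges, 1968, Theorems 9 and 10, transferred to the disc). It states that, in the canonical factorization of a nonzero $B\in H^2$, the singular measure has at $\pm1$ the mass
$$
-\limsup_{t\uparrow1}\frac{1-t}{1+t}\log|B(\pm t)|.
$$
Both masses are at least $\lambda$. The singular inner factor is therefore at most $e^{-2\lambda}$ at the origin, and
$$
1=|B(0)|\le e^{-2\lambda}\|B\|_{H^2}.
$$
With (A.18), this yields $\liminf\mathcal E\ge e^{4\lambda}-1$. ∎
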